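# 0/1 Edge Weight Reduction in Directed Acyclic Graphs: A Randomized O(log log n)-Approximation and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each edge weight of a directed, acyclic graph can be multiplied by a given $\epsilon\in[0,1)$ at a cost, and that the longest path is to be made as short as possible within a given budget. Hambrusch and Tu proved this problem NP-hard, and Skutella gave a logarithmic approximation. We present a randomized $O(\log\log n)$-approximation which runs in expected polynomial time and never exceeds the budget. For $\epsilon=0$ this ratio is optimal up to a constant factor, even for unit costs, unless NP has randomized quasi-polynomial time algorithms. For unit costs and small fixed $\epsilon>0$ we achieve ratio $O(\log(1/\epsilon))$, and we show that some ratio $\Omega(\log(1/\epsilon))$ is NP-hard.

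**Keywords:** Approximation algorithms; directed, acyclic graphs; hardness of approximation; longest paths; time-cost tradeoff.

## 1 Introduction

The delay of a circuit and the duration of a project are both lengths of longest paths. In both settings individual steps can be made faster at a price, and one has to decide where a limited budget is best spent. We study how well this decision can be approximated.

We use the model of Hambrusch and Tu [8]. Let $G=(V,E)$ be a directed, acyclic graph (dag) with vertices $v_0,\dots,v_n$ and $m$ edges, where $v_0$ is the only source and $v_n$ the only sink. Multiple edges are allowed. Edge $e$ has a rational weight $d(e)\ge0$ and a rational cost $c(e)\ge0$; in [8] all costs are 1. A *0/1 reduction* $R$ selects some edges and multiplies their weights by a given rational $\epsilon\in[0,1)$. We write $L(G_R)$ for the resulting longest path length and $M(G_R)$ for the cost of the selected edges. Our subject is the following problem.

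- *$(G,M)$-problem.* Given $M\ge0$, minimize $L(G_R)$ subject to $M(G_R)\le M$.

Hambrusch and Tu solve this problem for series-parallel graphs and prove that its decision version is NP-complete for general dags [8, Theorem 5.1]. For $\epsilon=0$ and arbitrary costs it is the budget version of the discrete time-cost tradeoff problem [5, 6, 13]. Skutella [13] gave an $O(\log l)$-approximation, where $l$ is the ratio of the largest to the smallest nonzero weight. Standard scaling turns this into $O(\log n)$. He also showed that ratios below $3/2$ are NP-hard. We know of no better published bounds. The stronger hardness results in [4, 14] concern the deadline version, in which the length is given and the cost is minimized. We do not treat that version.

In Sections 2 and 3 we present a randomized $O(\log\log n)$-approximation for all costs and all $\epsilon$ (Theorem 2.1). In Section 4 we strengthen the theorem of Hambrusch and Tu to a matching gap (Theorem 4.1). Thus, unless NP has randomized quasi-polynomial time algorithms, the best ratio of a randomized polynomial time algorithm for $\epsilon=0$ is $\Theta(\log\log n)$. For unit costs and small fixed $\epsilon>0$ it is $\Theta(\log(1/\epsilon))$, unless NP = RP.

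The algorithm uses random metric partitions [2, 3] and online gradient ascent [15]. Its refinement loop is in the spirit of the cut-matching game [9], and recursion with few calls per level appears in [10]. The lower bound borrows its seeds, compatibility norm, resampling step and gradient decoding from OpenAI's Vertex Cover reduction [11]. We combine these with a short code to keep the size quasi-polynomial, and we prove the version we need. The layering of the hard instances follows Svensson [14].

Throughout, logarithms are binary and $n$ exceeds a sufficiently large constant. The latter can be arranged by appending edges of weight 0.

## 2 0/1 reduction for a given M

In this section we prove the upper bound, except for one lemma which is the subject of Section 3.

**Theorem 2.1** *There is a randomized, expected polynomial time algorithm for the $(G,M)$-problem whose output always satisfies $M(G_R)\le M$. With probability at least $1/2$, $L(G_R)$ is within a factor $O(\log\log n)$ of the optimum. For unit costs and $\epsilon>0$, the factor is $O(\min\{\log\log n,\log(2/\epsilon)\})$.*

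We work with the set $U$ of *unreduced* edges. Let $\mathrm{len}(U)$ be the longest path length when all edges outside $U$ have weight 0. Clearly $\mathrm{len}(U\cup U')\le \mathrm{len}(U)+\mathrm{len}(U')$.

For a function $f$ and an edge $e=(u,v)$, let $\nabla f(e)=f(v)-f(u)$. A *potential* on $S\subseteq V$ is a function with $\nabla f\ge0$ on all edges of $G[S]$. The *span* of a potential on $V$ is $f(v_n)-f(v_0)$. If $\nabla f\ge d$ on $U$, then $\mathrm{len}(U)$ is at most the span of $f$. A *flow* is a nonnegative flow from $v_0$ to $v_n$. Path decomposition shows that a flow $\varphi$ of value $\lambda$ satisfies
$$\sum_e\varphi(e)\nabla f(e)=\lambda\cdot\mathrm{span}(f),\qquad \sum_e\varphi(e)\le n\lambda. \tag{1}$$

**Lemma 2.2** *Let $f$ be a potential of span at most $4L$, and let $j\ge0$ be an integer. We can sample a set $W_j(f)$ with $\mathrm{len}(W_j(f))\le2L$ which contains each edge satisfying $d(e)\le\min\{L,2^j\nabla f(e)\}$ with probability at least $2^{-j}/5$.*

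**Proof:** Let $y=L/2^j$ and $\theta=f(v_0)+iy$, with $i$ uniform in $\{0,\dots,5\cdot2^j-1\}$. The potential $f'=2^j\min\{2y,(f-\theta)^+\}$ has span at most $2L$. Take the edges with $\nabla f'\ge d$. An edge $(u,v)$ as in the statement is taken if $f(u)-y<\theta\le f(u)$, and this holds for one value of $i$. □

In particular, let $d(e)\le L$ and $\nabla f(e)\ge p\,d(e)$, where $2^{-J}\le p\le1$. Then for some $j\le J$, edge $e$ lies in $W_j(f)$ with probability at least $p/10$. We write $W_{\le J}(f)=\bigcup_{j\le J}W_j(f)$.

The next lemma is proved in Section 3.

**Lemma 2.3** *Let $L>0$ and a flow $\varphi$ of value $\lambda>0$ be given. Assume that $c(e)\le\varphi(e)d(e)$ for every edge, and that $c(e)=0$ whenever $d(e)>L$. In expected polynomial time we can sample a set $U$ with $\mathrm{len}(U)=O(L\log\log n)$ such that, for every $U^*$ with $\mathrm{len}(U^*)\le L$,*
$$\mathbf E\,c(U)\ge c(U^*)-O(\lambda L/\log^2n).$$

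**Proof of Theorem 2.1:** Assume first that $\epsilon=0$. Let $U^*$ be an optimal unreduced set and $L^*=\mathrm{len}(U^*)$. The case $L^*=0$ is checked directly. Otherwise one of the numbers $L=2^id(e)$, $0\le i\le\lceil\log n\rceil$, satisfies $L^*\le L\le2L^*$. We try them all and return the best reduction found within the budget, or the empty reduction if there is none. Consider the correct $L$.

We need $c(U)\ge P$, where $P=c(E)-M$. Edges with $d(e)>L$ are not in $U^*$, so we set their costs to 0 without changing $P$. Edges of weight 0 are always left unreduced. We subtract their costs from $P$ and then set these costs to 0.

Let $\mathrm{LP}(T)$ be the maximum of $\sum_e c(e)p(e)$ over potentials $f$ of span at most $T$ and numbers $0\le p(e)\le1$ with $p(e)d(e)\le\nabla f(e)$. By duality,
$$\mathrm{LP}(T)=\min_\varphi\Big\{\lambda T+\sum_e\big(c(e)-\varphi(e)d(e)\big)^+\Big\},$$
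where $\varphi$ ranges over flows and $\lambda$ is its value. Let $(f,p)$ and $\varphi$ be optimal for $T=2L$. Then
$$P\le \mathrm{LP}(L)\le \mathrm{LP}(2L)-\lambda L.$$
By complementary slackness, $p=1$ on $U_0=\{e:c(e)>\varphi(e)d(e)\}$. Thus $\mathrm{len}(U_0)\le2L$. If $c(U_0)\ge P$, which holds in particular when $\lambda=0$, we are done.

Otherwise, apply Lemma 2.3 with the costs on $U_0$ replaced by 0, and add $U_0$ to the result. This gives a set $U_1$ with $\mathbf E\,c(U_1)\ge P-O(\lambda L/\log^2n)$. To recover the deficit, let $J=\lceil\log 2n\rceil$ and $U_2=U_1\cup W_j(f)$, with $j$ uniform in $\{0,\dots,J\}$. By (1), the edges with $p(e)<1/(2n)$ contribute at most $\lambda L/2$ to $\mathrm{LP}(2L)$. With $\alpha=1/(10(J+1))$ we therefore have
$$\mathbf E[c(U_2)\mid U_1]\ge c(U_1)+\alpha\big(P+\lambda L/2-c(U_1)\big).$$
Hence $\mathbf E\,c(U_2)\ge P+\alpha\lambda L/4$. On the other hand, we always have $c(U_2)\le c(U_0)+n\lambda L\le P+n\lambda L$. So $c(U_2)\ge P$ with probability at least $\alpha/(4n)$, and $O(n\log n)$ independent trials suffice.

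Assume now that $\epsilon>0$, and let $L(G)$ be the longest path length of $G$. The reduction just found has length at most $\mathrm{len}(U)+\epsilon L(G)$. Both $L^*$ and $\epsilon L(G)$ are lower bounds on the new optimum, so the ratio grows by at most 1.

For unit costs we also do the following. We may assume that $M$ is an integer. Replace $L$ by $\max\{L,\epsilon L(G)\}$, and let $(f,p)$ be optimal for $\mathrm{LP}(L)$. Add to $f(v)$ the length of the longest path from $v_0$ to $v$ in $G$, multiplied by $\epsilon$. The resulting potential $f'$ has span at most $2L$, and $\nabla f'(e)\ge\max\{p(e),\epsilon\}d(e)$.

Let $U$ consist of the edges with $p(e)>1/2$ and of 20 independent copies of $W_{\le\lceil\log(1/\epsilon)\rceil}(f')$. Then $\mathrm{len}(U)=O(L\log(2/\epsilon))$. Since $1-\exp(-2p)\ge p$ for $p\le1/2$, we have $\mathbf E\,c(U)\ge P$. As $c(U)$ is an integer in $[0,m]$, a trial succeeds with probability at least $1/(m+1)$. We make $O(m)$ trials. □

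## 3 0/1 reduction for flow-bounded costs

In this section we prove Lemma 2.3. We construct a random potential in which the increments we rely on are at least $d(e)/\mathrm{polylog}(n)$. Then $O(\log\log n)$ values of $j$ suffice in Lemma 2.2. Section 3.1 describes a search through polynomially many linear programs, Section 3.2 shows that one of them has a large value, and Section 3.3 rounds its solution.

By scaling, assume $L=\lambda=1$. Let $E^+$ be the set of edges of positive cost. For $e\in E^+$ let $w(e)=c(e)/d(e)$, so that $w(e)\le\varphi(e)$. Set
$$\eta=\lceil\log n\rceil^{-3},\qquad K=\eta^{-3},\qquad \delta=\eta^{12},\qquad r_i=K^{-i},$$
and let $k$ be the least integer with $(K/2)^k\ge n$. Since $k\le\lceil\log n\rceil$, an additive loss of $O(k\eta)$ is allowed.

### 3.1 Finding a decomposition tree

We begin with the definitions. A node $N$ of depth $i$ in a *decomposition tree* has a vertex set $S_N$ and two numbers $B_N,q_N$ with $B_Nq_N=r_i$. The root has $S_N=V$ and $B_N=q_N=1$. If $i<k$, then $S_N$ is partitioned into *clusters*. Each cluster $C$ gives two children with vertex set $C$:

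- child $N_{C,0}$ has the numbers $B_N$ and $q_N/K$;
- child $N_{C,1}$ has the numbers $B_N/K$ and $q_N$.

Informally, the part of a potential assigned to $N$ will be magnified by $1/q_N$ with probability $q_N$. An increment of size $r_i$ then becomes one of size $B_N$.

A *system* $f$ of depth $i$ consists of a potential $f_N$ on $S_N$ for every node of depth at most $i$. The root potential must have span at most 1, and $f_N=f_{N_{C,0}}+f_{N_{C,1}}$ must hold on each cluster $C$ of a node of depth less than $i$. By (1),
$$\sum_{N\text{ of depth }i}\ \sum_{e\text{ in }G[S_N]}\varphi(e)\nabla f_N(e)\le1. \tag{2}$$

Let $\rho^f_N$ be the *undirected* shortest path distance in $G[S_N]$ with lengths $\nabla f_N$. The distance $\rho^f_N(z,u)$ is the supremum of $D(u)$ subject to $D(z)=0$ and $|\nabla D|\le\nabla f_N$. Hence truncated distances can be maximized, or bounded from below, in a linear program with variables $f$.

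An *item* is a pair $(N,e)$, where $e\in E^+$ is an edge of $G[S_N]$. It has a *cap* $a(N,e)\ge0$ and a *load* $w(e)a(N,e)$. The root has an item for each $e\in E^+$, and these items have total load at most 1. An item of depth $i$ is *long* if its cap is at least $\delta r_i$, and *short* otherwise.

Some short items of depth less than $k$, each having both ends in one cluster $C$, will be declared *open*. An open item has two successors, $(N_{C,0},e)$ and $(N_{C,1},e)$, whose caps add up to its own. All other items are *terminal*, and there are no further items. The items of one edge thus form a binary tree. The items of any one depth have total load at most 1, and so do the terminal items.

Let $\sigma_i=\eta^7r_i/4$. An open item $(N,(u,v))$ of depth $i$ is *stretched* by a system $f$ if at least a quarter of the vertices $z$ in its cluster satisfy $\rho^f_N(u,z)>\sigma_i$.

**Lemma 3.1** *Let the nodes and items be given up to depth $i<k$. In expected polynomial time we can choose the clusters and open items of depth $i$, and a system $h^i$ of depth $i$ with root span at most $\eta$, such that:*

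*(i) the short terminal items of depth $i$ have load at most $\eta$;*

*(ii) every open item $(N,(u,v))$ of depth $i$, with cluster $C$, satisfies $\rho_N^{h^i}(u,S_N\setminus C)\ge\eta^3\delta r_i$;*

*(iii) for every system, the items of depth $i$ which it stretches have load at most $4\eta$.*

**Proof:** We use the following result [2, 3]. Given a pseudometric on at most $n+1$ points and $\Delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\Delta$ which splits any given ball of radius $y$ with probability $O(y\log n/\Delta)$.

Initially each $S_N$ of depth $i$ is a single cluster, and all short items of depth $i$ are open. Let $C_N(u)$ be the current cluster of $u$. In each round we use a linear program to find a system $f$ maximizing
$$\Phi(f)=\sum w(e)a(N,e)\operatorname*{avg}_{z\in C_N(u)}\min\{1,\rho_N^f(u,z)/\sigma_i\}.$$
The sum is over all short items $(N,e)$ of depth $i$, with $e=(u,v)$. If $\Phi(f)\le\eta$, we stop, and (iii) holds.

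Otherwise we sample a partition of each $(S_N,\rho^f_N)$ with $\Delta=\eta\sigma_i/2$, and refine the clusters by it. An item becomes terminal if the ball of radius $\delta r_i+\nabla f_N(e)$ around $u$ is split. A short item has load at most $\delta r_i\varphi(e)$. By (2), the expected load becoming terminal is therefore
$$O(\log n/\Delta)\cdot2\delta r_i=O(\eta^4\log n)\le\eta^3/2.$$
We accept a sample only if this load is at most $\eta^3$.

If the cluster of $u$ shrinks from $C$ to $C'$, its average in $\Phi(f)$ is at most
$$\eta/2+1-|C'|/|C|\le\eta/2+\ln(|C|/|C'|).$$
So $\sum w(e)a(N,e)\ln|C_N(u)|$ decreases by at least $\eta/2$ in each round. This sum starts at no more than $\ln(n+1)$. Hence there are at most $\eta^{-2}$ rounds, which gives (i).

Let $h^i$ be $\eta^3$ times the sum of the systems used for refining. If an item remains open, then $v$ lies in the cluster of $u$. Moreover, each vertex outside that cluster has distance more than $\delta r_i$ from $u$ in one of these systems. This gives (ii). □

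For a tree of depth $k$, call a terminal item $(N,e)$ *useful* if $B_N\ge d(e)/K$. The linear program of the tree has as variables a system $f$ of depth $k$ and a number $x(N,e)\ge0$ for every item. It maximizes
$$\sum_{(N,e)\text{ useful}}w(e)\min\{x(N,e),a(N,e)\}$$
subject to the following constraints.

- **(A)** For every item, $x(N,e)\le\nabla f_N(e)$ and $x(N,e)\le d(e)$.
- **(B)** For every open item, $x(N,e)=x(N_{C,0},e)+x(N_{C,1},e)$.
- **(C)** For every open item with $e=(u,v)$ and $d(e)\le\eta B_N/K$,
$$\operatorname*{avg}_{z\in C}\min\{\rho^f_N(u,z),T\}\ge T/2,\qquad\text{where }T=\frac{\eta B_N}{K}\cdot\frac{x(N_{C,0},e)}{d(e)}.$$

An optimal dual solution gives a *price* $\pi\in[0,1]$ for each useful item such that every feasible $x$ satisfies
$$\text{optimal value}\ \ge\sum_{\text{useful}}w\cdot\big(x+\pi\cdot(a-x)\big). \tag{3}$$
The other terminal items get price 0.

The clusters depend on the caps, and good caps are not known in advance. We learn them from the prices. Procedure SEARCH$(i)$ receives the nodes and items up to depth $i$. It returns prices for the *frontier*, which consists of all items of depth $i$ and the terminal items of smaller depth.

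SEARCH$(k)$ solves the linear program and records the solution, together with its tree and the systems $h^0,\dots,h^{k-1}$. It returns the prices, rounded down to multiples of $\eta$. For $i<k$, SEARCH$(i)$ works as follows.

1. Apply Lemma 3.1. Give each open item of depth $i$ a number $s=1/2$.
2. Repeat $\eta^{-2}$ times. Give the two successors of each such item the caps $sa$ and $(1-s)a$, where $a$ is its cap, and call SEARCH$(i+1)$. If the successors receive prices $\pi_0,\pi_1$, replace $s$ by the point of $[0,1]$ nearest to $s+\eta(\pi_0-\pi_1)$.
3. For each terminal item of depth at most $i$, return its average price. For each open item of depth $i$, return the larger of the average prices of its two successors.

The main loop maintains the vector $b$ of root loads in the simplex $\{b\ge0:\sum b(e)\le1\}$, starting from 0. It calls SEARCH$(0)$ a total of $2m\eta^{-2}$ times. After each call it replaces $b$ by the point of the simplex nearest to $b+(\eta/m)\pi$.

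A tree has $O(n2^k)$ nodes, and $\eta^{-2k}\le(K/2)^k\le nK$. Because prices are rounded, all caps have polynomial bit length. The search thus takes expected polynomial time.

### 3.2 Correctness of the search

Fix $U^*$ with $\mathrm{len}(U^*)\le1$, and let $Q=c(U^*)-(2k+1)\eta$. We first show that $U^*$ gives a good solution for every tree if the caps are ignored.

**Lemma 3.2** *There are numbers $x^*(N,e)$, depending only on $e$ and the path from the root to $N$, with the following properties. For every tree of depth $k$, $x^*$ extends to a feasible solution and $\sum_{\text{useful}}wx^*\ge Q$. The sum of $wx^*$ over the root items is at most 1.*

**Proof:** Let $t(v)$ be the longest path length from $v_0$ to $v$ when only the edges of $U^*$ have their weights, plus a common shift in $[0,1)$. By (1), $c(U^*)\le\sum\varphi\nabla t\le1$.

Call an edge $(u,v)\in U^*\cap E^+$ *good* if, for $i=1,\dots,k$, the point $t(u)$ has distance at least $\eta r_i$ from all multiples of $r_i$. For a uniform shift, an edge fails this test with probability at most $2k\eta$. Fix a shift for which the good edges have cost at least $c(U^*)-2k\eta$.

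An *$r$-cell* is an interval $[jr,(j+1)r)$ with $j$ an integer. We give each node a set $\Theta_N$, starting with $[0,2)$ at the root. For a cluster $C$ of $N$, let $Z$ be the $(B_N/K)$-cell containing the lower median of $t$ on $C$. Set
$$\Theta_{N_{C,1}}=\Theta_N\cap Z,\qquad \Theta_{N_{C,0}}=\Theta_N\setminus Z.$$
By induction, $\Theta_N$ is a union of $(B_N/K)$-cells. Let $f_N(v)=|\Theta_N\cap[0,t(v))|$, where $|\cdot|$ denotes measure. For a good edge $e=(u,v)$, let $I_e=[t(u),t(u)+d(e))$ and $x^*(N,e)=|\Theta_N\cap I_e|$. For other edges let $x^*=0$. Then $f$ is a system, and (A), (B) and the last claim of the lemma hold.

Consider (C) for a good edge. Here $I_e$ lies in a single $(B_N/K)$-cell $Z'$, so $x^*(N_{C,0},e)$ is 0 or $d(e)$. In the first case there is nothing to prove. In the second case, $Z'\subseteq\Theta_N$ and the median lies outside $Z'$. So at least half of the vertices $z\in C$ have $t(z)\notin Z'$. For each of them,
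$$\rho^f_N(u,z)\ge|f_N(u)-f_N(z)|\ge\eta B_N/K=T.$$
This proves (C).

It remains to bound $x^*$ on the terminal items of a good edge $e$ which are not useful. Let $B^*$ be the smallest of the numbers $1,K^{-1},K^{-2},\dots$ which equals 1 or is at least $d(e)/\eta$. Then $d(e)\le B^*<Kd(e)/\eta$. An open item with $B_N>B^*$ passes all of its $x^*$ to one successor, since $I_e$ lies in one cell. Hence all items of $e$ with $B_N\le B^*$ and $x^*>0$ descend from a single item with $B_N=B^*$.

An item which is not useful has $B_N<B^*/K$. The path to it from that single item therefore contains at least two steps to a child of type 1. There are at most $k^2$ possibilities for the item reached by the second such step, and each has $x^*\le B^*/K^2$. The total is at most $k^2d(e)/(\eta K)\le\eta\,d(e)$. Multiplying by $w(e)$ and summing over the good edges, we lose at most $\eta$. □

**Lemma 3.3** *Some recorded solution has value at least $c(U^*)-O(k\eta)$.*

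**Proof:** We use Zinkevich's bound [15]. Run projected gradient ascent with step $\alpha$ for $T$ rounds on a convex set of diameter $D$, against arbitrary linear gains with gradients of norm at most $H$. Then the average gain is at least that of any fixed point minus $D^2/(2\alpha T)+\alpha H^2/2$. This error is at most $\eta$ both in Step 2 and in the main loop.

We claim that every call of SEARCH$(i)$ records a solution of value at least
$$Q-(k-i+2)\eta+\sum_{\text{frontier}}w\,\pi\cdot(a-x^*), \tag{4}$$
where $\pi$ denotes the returned prices. For $i=k$ this follows from (3) and Lemma 3.2, since rounding the prices changes the sum by at most $2\eta$.

For $i<k$, average (4) over the calls in Step 2. The clusters of depth $i$ stay fixed during these calls. Thus the successors of an open item have fixed values $x_0^*,x_1^*$, with sum $x^*$. Let $\bar\pi_0,\bar\pi_1$ be their average prices, and let $\pi$ be the larger one. The average contribution of the two successors is
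$$w\Big(a\cdot\operatorname{avg}\big(s\pi_0+(1-s)\pi_1\big)-\bar\pi_0x_0^*-\bar\pi_1x^*_1\Big)\ge w\,\pi\cdot(a-x^*)-\eta wa.$$
The loads add up to at most 1, so (4) follows.

Finally, the vector $wx^*$ of the root items lies in the simplex. The sum in (4) for $i=0$ therefore has average at least $-\eta$ over the main loop. □

### 3.3 Generating the reduction

Let $(f,x)$ be the best recorded solution. We *mark* a terminal item if it is useful and long, satisfies $x\ge\eta a$, and has no ancestor stretched by $f$. For any item, let $X(N,e)$ be half the sum of $\min\{x,a\}$ over its marked descendants, including itself. Then $2X\le\min\{x,a\}$ for every item.

The unmarked items contribute little to the objective. By (1), the short items of depth $k$ have load at most $n2^k\delta r_k\le\delta$. By Lemma 3.1, the other short terminal items have load at most $k\eta$, and the stretched items have load at most $4k\eta$. Items with $x<\eta a$ contribute at most $\eta$. Hence
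$$2\sum_{e\in E^+}w(e)X(\mathrm{root},e)\ge c(U^*)-O(k\eta). \tag{5}$$

**Lemma 3.4** *Every item satisfies $X(N,e)\le q_Nd(e)$.*

**Proof:** At the root this follows from (A). A successor of type 1 inherits the bound. Consider the successor $(N_{C,0},e)$ of an open item of depth $i$. If that item is stretched, then $X=0$. If $d(e)>\eta B_N/K$, then
$$X\le a(N,e)<\delta B_Nq_N\le q_Nd(e)/K.$$
In the remaining case, (C) gives $T/2\le\sigma_i+T/4$. So $T\le\eta^7B_Nq_N$, which says that $x(N_{C,0},e)\le q_Nd(e)/K$. □

For a node $N$ of depth $i$, let $\hat f_N=f_N+\sum_{j=i}^{k-1}h^j_N$. On each cluster $C$ of $N$ we have $\hat f_N=\hat f_{N_{C,0}}+\hat f_{N_{C,1}}+h^i_N$. The spare term $h_N^i$ lets us round the clusters separately. Set
$$\beta_i=\eta^3\delta r_i/4,\qquad \Lambda=4K/(\eta^3\delta).$$

**Lemma 3.5** *For every node $N$ of depth $i$ we can sample, in expected polynomial time, a potential $g_N$ on $S_N$ with $|g_N-\hat f_N|\le2\beta_i$, and a number $0\le Y\le\nabla g_N(e)$ for each item $(N,e)$. With $X=X(N,e)$, these numbers satisfy*
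$$\mathbf E\,Y=X,\qquad \mathbf E\,Y^2\le\Big(1+\frac{2(k-i)}K\Big)q_Nd(e)X,\qquad q_N\Pr[Y>0]\le(k-i+1)\frac{\Lambda X}{d(e)}.$$

**Proof:** We proceed from the leaves to the root. At depth $k$ let $g_N=\hat f_N$. For $i<k$, sample the children of $N$ independently. Subscripts 0 and 1 refer to the two children belonging to a cluster $C$.

Choose $\theta$ uniformly in $[0,\beta_i)$. Let $F$ be the continuous function with $F(\theta)=\theta$ and $F(y+\beta_i)=F(y)+\beta_i$ which has slope $K$ on $[\theta,\theta+\beta_i/K]$ and slope 0 on the rest of the period. Then $|F(y)-y|\le\beta_i$. For $v\in C$, set
$$\zeta(v)=F(g_0(v))+g_1(v)-\hat f_0(v)-\hat f_1(v),\qquad \chi(v)=\min\Big\{1,\frac{\rho_N^{h^i}(v,S_N\setminus C)}{4\beta_i}\Big\}.$$
Define $g_N=\hat f_N+\chi\zeta$. We have $|\zeta|\le\beta_i+4\beta_{i+1}\le2\beta_i$, as required.

We next check that $g_N$ is a potential. If $e=(u,v)$ joins two clusters, then $\chi\le\nabla h_N^i(e)/(4\beta_i)$ at both ends. So $\nabla g_N\ge\nabla\hat f_N-\nabla h^i_N\ge0$ on $e$. If $e$ lies inside a cluster, then $\nabla(\chi\zeta)=\chi(u)\nabla\zeta+\zeta(v)\nabla\chi$ and $|\zeta(v)\nabla\chi|\le\nabla h^i_N$. Therefore, on $e$,
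$$\nabla g_N\ge(1-\chi(u))(\nabla\hat f_0+\nabla\hat f_1)+\chi(u)\big(\nabla(F\circ g_0)+\nabla g_1\big)\ge0. \tag{6}$$

It remains to define $Y$. If $X>0$, the item has a useful descendant. Then $B_N\ge d(e)/K$, and so
$$\beta_i\ge q_Nd(e)/\Lambda. \tag{7}$$

*Case 1. The item is terminal.* Let $Y=X$. We may assume that the item is marked. Then $\min\{x,a\}\ge\eta\delta r_i\ge8\beta_i$, and thus $\nabla g_N(e)\ge x-4\beta_i\ge X$. The bound on $\mathbf E\,Y^2$ follows from Lemma 3.4. The bound on $\Pr[Y>0]$ follows from $X\ge\beta_i$ and (7).

*Case 2. The item is open.* Let $Y'=F(g_0(u)+Y_0)-F(g_0(u))$ and $Y=Y'+Y_1$. By Lemma 3.1(ii) we have $\chi(u)=1$, so (6) gives $Y\le\nabla g_N(e)$. Conditioned on the children, $Y'$ has mean $Y_0$, is at most $KY_0$, and is positive with probability at most $1/K+Y_0/\beta_i$. Hence $\mathbf E\,Y=X_0+X_1=X$, and
$$\mathbf E\,Y^2\le K\,\mathbf E\,Y_0^2+\mathbf E\,Y_1^2+2X_0X_1,$$
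$$\Pr[Y>0]\le\frac1K\Pr[Y_0>0]+\Pr[Y_1>0]+\frac{X_0}{\beta_i}.$$
Apply the induction hypothesis with $q_0=q_N/K$ and $q_1=q_N$. The claimed bounds follow, since $X_0\le q_Nd(e)/K$ by Lemma 3.4 and $q_NX_0/\beta_i\le\Lambda X/d(e)$ by (7).

For exact arithmetic, draw $\theta$ from a uniform grid containing $\beta_i/K$ and all values $g_0(u)$ and $Y_0$. The three properties of $Y'$ remain valid. Each depth multiplies a common denominator only by the denominators of $\chi$, so all numbers have polynomial length. □

**Proof of Lemma 2.3:** Apply Lemma 3.5 at the root. The potential $g$ has span at most $1+k\eta+4\beta_0\le4$. Let $\Lambda'=4(k+1)\Lambda$ and $J=\lceil\log\Lambda'\rceil=O(\log\log n)$.

Fix $e\in E^+$, and let $p(e)=2X/d(e)\le1$. Values $Y<d(e)/\Lambda'$ contribute at most $X/4$ to $\mathbf E\,Y$. So do values $Y>8d(e)$, because $\mathbf E\,Y^2\le2d(e)X$. By Lemma 2.2,
$$\Pr[e\in W_{\le J}(g)]\ge\frac1{10}\cdot\frac{X/2}{8d(e)}=\frac{p(e)}{320}.$$
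Let $U$ consist of the edges with $p(e)>1/2$ and of 640 independent samples of $W_{\le J}(g)$, each with a fresh $g$. The first set has length at most 2, since $p(e)d(e)\le\nabla f_{\mathrm{root}}(e)$. Thus $\mathrm{len}(U)=O(\log\log n)$. Every $e\in E^+$ lies in $U$ with probability at least $p(e)$, and (5) completes the proof. □

## 4 Hardness of 0/1 reduction for general dags

We now show that the ratios in Theorem 2.1 cannot be improved by more than a constant factor, under the assumptions stated at the end of this section. All costs are 1, and the notation of Section 3 is no longer used.

**Theorem 4.1** *There are constants $k_0$ and $C$ such that, for every integer $k\ge k_0$, a 3-CNF formula of size $\nu\ge2$ can be transformed in time $\nu^{2^{Ck}}$ into a dag $G$ and integers $M,L>0$ with the following properties for every $0\le\epsilon\le2^{-k}$.*

*(i) If the formula is satisfiable, some 0/1 reduction has $M(G_R)\le M$ and $L(G_R)\le L$.*

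*(ii) Otherwise, every 0/1 reduction with $M(G_R)\le M$ has $L(G_R)\ge kL/240$.*

**Proof:** Set
$$D=2^k,\qquad \xi=D^{-12},\qquad \ell=D^{50},\qquad s=D^{22},\qquad \Gamma=2D^2.$$
The PCP theorem and parallel repetition [1, 12] give, in time $\nu^{O(k)}$, a Label Cover instance with an alphabet $\Sigma$ of size $D^{O(1)}$. This is a list of constraints, each a nonempty relation between the labels of a left and a right variable. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, no labeling satisfies more than a fraction $\xi^6/9$ of them.

As in [11], a *seed* $\omega$ assigns a constraint to every pair $a<a'$ of $\ell$ *positions*. Position $a$ receives its left variable, and $a'$ its right variable. The *question* of a position is the tuple of the $\ell-1$ variables it receives. An *answer* is an element of $\Sigma^{\ell-1}$. A family of answers $(\alpha_1,\dots,\alpha_\ell)$ is *consistent* for $\omega$ if, for every pair of positions, the two corresponding entries satisfy the constraint of that pair. Two seeds are *adjacent* if their questions differ in at most one position.

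We encode the answers by rational unit vectors $u(\alpha)\in\mathbb R^b$, with $b=D^{O(1)}$, such that $|\langle u(\alpha),u(\alpha')\rangle|\le\xi^2/2$ for $\alpha\ne\alpha'$. The standard Reed–Solomon construction does this. Let $q$ be the least power of 4 with $q\ge\max\{|\Sigma|,2\ell/\xi^2\}$. Read $\alpha$ as a polynomial over $\mathbb F_q$, and divide the indicator vector of its graph by $\sqrt q$. For $y=(y_1,\dots,y_\ell)\in\mathbb R^{\ell b}$, define the seminorm
$$\|y\|_\omega=\max_{\alpha\text{ consistent for }\omega}\ \sum_a|\langle y_a,u(\alpha_a)\rangle|.$$
It is at most $\sqrt\ell\,|y|$, where $|\cdot|$ is the Euclidean norm.

Let $Z$ be a set of $D^{O(1)}$ rationals with a rounding map $y\mapsto[y]$ which sends a standard Gaussian to a uniform element of $Z$, with mean squared error at most $1/(\ell^2b)$. Approximate quantiles give such a set. For a standard Gaussian vector $y\in\mathbb R^{\ell b}$, rounded coordinatewise, we then have $\mathbf E\|y-[y]\|^2_\omega\le1$.

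We next describe $G$. A *point* $x$ consists of a seed $\omega$ and vectors $y^{j,c}\in Z^{\ell b}$, for $1\le j\le k$ and $0\le c<2^j$. Let $\Omega$ be the set of points. The permutation $\sigma_j$ of $\Omega$ replaces $y^{j,c}$ by $y^{j,(c+1)\bmod 2^j}$ for every $c$, and changes nothing else. Two points are *neighbors* in the following cases.

- They have the same seed $\omega$. Then $\mathrm{dist}(x,x')=\max_{j,c}\|y^{j,c}-y'^{j,c}\|_\omega$.
- They have the same vectors and distinct, adjacent seeds. Then $\mathrm{dist}(x,x')=2$.

Besides the source and the sink, $G$ has a vertex $(x,i)$ for every $x\in\Omega$ and every integer $0\le i\le sD$. It has two kinds of edges.

- *Consistency edges* have weight 0. They go from $(x,i)$ to $(x',i')$ whenever $x,x'$ are neighbors (possibly equal) and $i'-i>\Gamma\,\mathrm{dist}(x,x')$. They also go from the source to every $(x,0)$, and from every $(x,sD)$ to the sink.
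- For every $x$, every $j$ and every $i\in\{0,s,\dots,(D-1)s\}$, there are $2^j$ parallel *task edges* of weight $2^js$ from $(x,i)$ to $(\sigma_jx,i+s)$.

Let $L=4sD$, and let $M$ be the number of task edges minus $kD|\Omega|/2$. The seminorms can be evaluated by enumeration, and the construction takes time $\nu^{D^{O(1)}}$.

Assume first that the formula is satisfiable. A satisfying labeling gives consistent answers $\alpha_a$ for every seed, each depending only on its own question. Let $H^{j,c}(x)$ be the sum over $a$ of the numbers $\langle y_a^{j,c},u(\alpha_a)\rangle$, each truncated to $[-1,1]$. Define
$$\mu^{j,c}=\min\Big\{s,\big(H^{j,c}-\max_{c'\ne c}H^{j,c'}\big)^+\Big\},\qquad P(x)=\sum_{j,c}c\,\mu^{j,c}.$$
For each $j$, at most one $\mu^{j,c}$ is positive. So $0\le P\le2sD$. We claim that $t(x,i)=i+P(x)$, extended by 0 at the source and $3sD$ at the sink, is a potential.

Between neighbors, every $H^{j,c}$ changes by at most $\mathrm{dist}(x,x')$. Thus $P$ changes by at most $\sum_{j,c}2c\cdot\mathrm{dist}(x,x')\le\Gamma\,\mathrm{dist}(x,x')$. This covers the consistency edges. Under $\sigma_j$ the index $c$ with positive $\mu^{j,c}$, if there is one, moves to $c-1$ modulo $2^j$. So $P$ decreases by at most $s$, which covers the task edges. If $\mu^{j,0}(x)=s$, then $t$ increases by exactly $2^js$ along the corresponding task edges. We leave these unreduced and reduce all other task edges.

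Fix a seed and choose the vectors uniformly. For $c\ne c'$, the difference $H^{j,c}-H^{j,c'}$ is a sum of $\ell$ independent, symmetric, bounded terms. Their variances are bounded below by a positive constant, since $\langle y_a^{j,c},u(\alpha_a)\rangle$ is within $1/\ell$ of a standard Gaussian in $L^2$. By the Berry–Esseen theorem, the difference lies in $(-s,s)$ with probability $O(s/\sqrt\ell)=O(D^{-3})$.

For a fixed $j$ there are at most $D^2$ pairs $c,c'$. Hence, for large $k_0$, some $\mu^{j,c}$ equals $s$ with probability at least $1/2$. By symmetry, $\Pr[\mu^{j,0}=s]\ge2^{-j}/2$. So at least $kD|\Omega|/2$ task edges are unreduced. A path contains at most $D$ task edges, and a reduced one has weight at most $s$. Thus $L(G_R)\le3sD+sD=L$, which proves (i).

Assume from now on that the formula is unsatisfiable. We establish two properties. The first adapts the soundness argument of [11].

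**Property 4.1** *For every seed $\omega$, let $f_\omega:\mathbb R^{\ell b}\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_\omega$. Suppose that $\mathrm{Var}(f_\omega-f_{\omega'})\le49$ for adjacent seeds, where variances refer to the standard Gaussian measure. Then $\mathbf E_\omega\mathrm{Var}f_\omega\le3\xi\ell$ for a uniform seed $\omega$.*

**Proof:** Let $r$ be uniform in $[0,1]$, and let $y,y'$ be independent standard Gaussian vectors. Define the random vector
$$g^\omega=\mathbf E_{y'}\,(\operatorname{grad}f_\omega)(\sqrt r\,y+\sqrt{1-r}\,y'),$$
using the same $(r,y)$ for all seeds. If $f_{\omega,i}$ is the degree $i$ part of the Hermite expansion of $f_\omega$, then
$$\mathbf E_{r,y}|g^\omega|^2=\int_0^1\sum_{i\ge1}i\,r^{i-1}\,\mathbf Ef_{\omega,i}^2\,dr=\mathrm{Var}f_\omega.$$
In the same way, $\mathbf E|g^\omega-g^{\omega'}|^2\le49$ for adjacent seeds. The Lipschitz condition gives $\langle g^\omega,z\rangle\le\|z\|_\omega$ for all $z$. Hence $|g^\omega|^2\le\|g^\omega\|_\omega$, and every block satisfies $|g_a^\omega|\le1$.

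Suppose the conclusion fails. Choose consistent answers $\alpha_a$ attaining $\|g^\omega\|_\omega$, and let $A$ be the set of positions with $|\langle g_a^\omega,u(\alpha_a)\rangle|\ge2\xi$. Then $|g^\omega|^2\le|A|+2\xi\ell$, so $\mathbf E|A|\ge\xi\ell$. Two random distinct positions $a,a'$ therefore both lie in $A$ with probability at least $\xi^2-1/\ell$.

Let $\omega(a')$ be obtained from $\omega$ by resampling each constraint at position $a'$, conditioned on the variable it gives to the other position. This seed is adjacent to $\omega$. By Markov's inequality, averaged over $a\neq a'$,
$$\Pr\big[|g_a^\omega-g_a^{\omega(a')}|\ge\xi\big]\le\frac{49}{(\ell-1)\xi^2}.$$

For $|g|\le1$, let $\mathrm{List}(g)=\{\alpha:|\langle g,u(\alpha)\rangle|\ge\xi\}$. If this list has $J$ members, adding their vectors with suitable signs gives $J\xi\le(J+J^2\xi^2/2)^{1/2}$. Thus $J\le2/\xi^2$. Since $\ell=D^2\xi^{-4}$, the estimates above show that, with probability at least $\xi^2/2$,
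$$\alpha_a\in\mathrm{List}(g_a^{\omega(a')})\quad\text{and}\quad\alpha_{a'}\in\mathrm{List}(g_{a'}^{\omega(a)}).$$

Fix a pair $a<a'$, the values $r,y$, and the constraints of all other pairs, so that this probability remains at least $\xi^2/2$. The constraint of the pair $a,a'$ is still uniform. The first list can be sampled knowing only its left variable, and the second knowing only its right variable. Let every variable sample its list, choose a random member, and take the entry for this pair as its label. If the list is empty, the label is arbitrary. The expected fraction of satisfied constraints is at least $(\xi^2/2)^3>\xi^6/9$, a contradiction. □

Let $R$ be a reduction with $M(G_R)\le M$, and let $T=L(G_R)$. Let $t(x,i)$ now be the longest path length from the source to $(x,i)$ in $G_R$. For $0<\theta\le T$, let $\psi_\theta(x)$ be the least $i$ with $t(x,i)\ge\theta$, or $sD+1$ if there is none. The consistency edges imply that neighbors satisfy
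$$|\psi_\theta(x)-\psi_\theta(x')|\le\Gamma\,\mathrm{dist}(x,x')+1. \tag{8}$$
Let $\bar\psi_\theta(\omega)$ be the average of $\psi_\theta$ over the points with seed $\omega$.

**Property 4.2** *For a uniform point $x$ with seed $\omega$, we have $\mathbf E|\psi_\theta(x)-\bar\psi_\theta(\omega)|\le s$.*

**Proof:** Fix all vectors $y^{j,c}$ but one. Regard $\psi_\theta/\Gamma$ as a function $F_\omega$ of the remaining vector, and define
$$f_\omega(y)=\min_{z\in Z^{\ell b}}\big(F_\omega(z)+\|y-z\|_\omega\big).$$
This function is 1-Lipschitz, and by (8) it is within 1 of $F_\omega$ on $Z^{\ell b}$. So $f_\omega(y)-F_\omega([y])$ has $L^2$ norm at most 2 for Gaussian $y$. For adjacent seeds, (8) gives $|F_\omega-F_{\omega'}|\le3$, and thus $f_\omega-f_{\omega'}$ has $L^2$ norm at most 7. By Property 4.1,
$$\mathbf E_\omega\mathrm{Var}F_\omega\le6\xi\ell+8\le7\xi\ell.$$

By the Efron–Stein inequality [7], the variance of a function of independent inputs is at most the sum of its expected variances in the individual inputs. A point has fewer than $2D$ vectors. Therefore
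$$\mathbf E(\psi_\theta-\bar\psi_\theta)^2\le2D\cdot\Gamma^2\cdot7\xi\ell=56D^{43}\le s^2.\qquad\square$$

We can now count the unreduced task edges. Observe that $t(x,i)$ is the measure of $\{\theta\in(0,T]:\psi_\theta(x)\le i\}$. Let $\bar t(\omega,i)$ be the measure of $\{\theta\in(0,T]:\bar\psi_\theta(\omega)\le i\}$, which is nondecreasing in $i$. Put $\Delta(x,i)=|t(x,i)-\bar t(\omega,i)|$. For fixed $\theta$ and $x$, the two defining conditions disagree for at most $|\psi_\theta-\bar\psi_\theta|/s+1$ multiples $i$ of $s$. By Property 4.2,
$$\sum_{i\in\{0,s,\dots,Ds\}}\mathbf E\,\Delta(x,i)\le2T.$$

If a task edge from $(x,i)$ to $(\sigma_jx,i+s)$ of weight $2^js$ is unreduced, then one of the three numbers
$$\Delta(x,i),\qquad \bar t(\omega,i+s)-\bar t(\omega,i),\qquad\Delta(\sigma_jx,i+s)$$
is at least $2^js/3$. For uniform $x$, their distributions do not depend on $j$, because $\sigma_j$ is a permutation. For any $z\ge0$, the sum of $2^j$ over all $j$ with $2^js/3\le z$ is at most $6z/s$. The number of unreduced task edges is thus at most
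$$|\Omega|\cdot\frac6s\,(2T+T+2T)=\frac{30|\Omega|T}{s}.$$
The budget forces this number to be at least $kD|\Omega|/2$. Hence $T\ge ksD/60=kL/240$, which proves (ii). □

We finish with the two choices of $k$ that match Theorem 2.1.

**Corollary 4.2** *There is a constant $\gamma>0$ such that the following holds for the $(G,M)$-problem with unit costs.*

*(i) For $\epsilon=0$, no polynomial time algorithm achieves ratio $\gamma\log\log n$ unless NP has quasi-polynomial time algorithms. The same holds with randomized algorithms in both places.*

*(ii) For every sufficiently small fixed $\epsilon>0$, achieving ratio $\gamma\log(1/\epsilon)$ is NP-hard.*

**Proof:** For (i), take $k=\lceil\log\log\nu\rceil$. The transformation runs in quasi-polynomial time, and $\log\log n\le(C+1)k$. For (ii), take $k=\lfloor\log(1/\epsilon)\rfloor$. The transformation then runs in polynomial time. In both cases the stated ratio is less than $k/240$ if $\gamma$ is small enough, so achieving it decides satisfiability. □

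## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[2] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proceedings of 37th IEEE Symposium on Foundations of Computer Science*, pages 184–193, 1996.

[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2005.

[4] S. Daboul, S. Held, and J. Vygen. Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446, 2020.

[5] P. De, E. J. Dunne, J. B. Ghosh, and C. E. Wells. Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research*, 45(2):302–306, 1997.

[6] V. G. Deineko and G. J. Woeginger. Hardness of approximation of the discrete time-cost tradeoff problem. *Operations Research Letters*, 29(5):207–210, 2001.

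[7] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[8] S. E. Hambrusch and H.-Y. Tu. Edge weight reduction problems in directed, acyclic graphs. Technical Report CSD TR 94-014, Purdue University, 1994.

[9] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 56(4), 2009.

[10] A. Mądry. Fast approximation algorithms for cut-based problems in undirected graphs. In *Proceedings of 51st IEEE Symposium on Foundations of Computer Science*, 2010.

[11] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, September 2026.

[12] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[13] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research*, 23(4):909–929, 1998.

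[14] O. Svensson. Hardness of vertex deletion and project scheduling. arXiv:1206.3408, 2012.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of 20th International Conference on Machine Learning*, 2003.
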